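\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rsep}{R^{\mathrm{sep}}}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Profitable Bandits with Many Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the profitable bandit problem of Achab, Cl\'emen\c{c}on and Garivier, a lender decides in each of $T$ rounds which of $K$ categories of clients to serve. The known strategies treat each category separately, and are optimal when $K$ is fixed and $T\to\infty$. We ask how close one strategy can come, on every instance and at every horizon, to an oracle that knows the list of expected profits and lacks only their assignment to the categories. We answer this question for Gaussian rewards. Up to the cost of a few rounds and a remainder polynomially smaller than the minimax regret $K\sqrt T$, the optimal ratio of regrets is
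\[1+\Theta(\log\log K/\log K).\]
Our strategy therefore matches the Bayes-optimal strategy of every exchangeable prior, and the best tuning in hindsight of \textsc{kl-UCB}, \textsc{Bayes-UCB} and \textsc{Thompson Sampling}. It also attains the Lai--Robbins bound. The main step is to show that $t$ rounds of data suffice to plan about $t\log K/\log\log K$ rounds ahead. A version of the upper bound holds for one-dimensional exponential families.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A lender learns the risk of a category of clients only by lending to it. How long she should persevere with a category that has been losing money depends on the rest of the population. If good categories are rare or barely profitable, she should give up early. If they are common and lucrative, she should be patient. Achab, Cl\'emen\c{c}on and Garivier \cite{ACG} modelled this dilemma and analysed three index policies for it. In each of them the degree of patience is fixed beforehand, by a confidence level or by a prior.

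With many categories, it should be possible to learn the right degree of patience from the data. The obstacle is that all categories are served \emph{at the same time}. The value of exploring at round $t$ depends on what will happen up to round $T$, and no category has yet been watched for more than $t$ rounds. We show that this obstacle can be overcome, and we find the order of its cost.

\subsection{Model}

We use the model of \cite{ACG} with one client per category and per round. Constant arrivals are the case in which the strategies of \cite{ACG} are proved optimal. At round $t\le T$ the agent chooses a set $A_t\subset\{1,\dots,K\}$, and receives and observes one profit from each $a\in A_t$. A profit is a reward minus a known threshold. The successive profits $Y_{a,1},Y_{a,2},\dots$ of category $a$ have unknown mean $\Delta_a\in\R$, and all profits are independent. Except in Section~\ref{sec:expo}, $Y_{a,k}\sim\mathcal N(\Delta_a,1)$.

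Strategies may be randomized and may depend on $K$ and $T$. Let $N_a(t)$ be the number of times $a$ is chosen up to round $t$, and write $x^\pm=\max(\pm x,0)$. The regret of a strategy $\pi$ on the instance $\Delta\in\R^K$ is
\[
R_T(\pi,\Delta)=\sum_{a=1}^K\big(T\Delta_a^+-\Delta_a\E[N_a(T)]\big).
\]

\begin{definition}
The \emph{oracle regret} of $\Delta$ is
\[
R^*_T(\Delta)=\inf_\pi\frac1{K!}\sum_{\varsigma}R_T\big(\pi,(\Delta_{\varsigma(1)},\dots,\Delta_{\varsigma(K)})\big),
\]
where $\varsigma$ runs over the permutations of $\{1,\dots,K\}$.
\end{definition}

Equivalently, $R^*_T(\Delta)$ is the least regret on $\Delta$ of any \emph{symmetric} strategy, meaning one that does not use the names of the categories. The competitor may be designed for $\Delta$, and may pool its observations in any way. Throughout, $K\ge3$,
\[
L=\log K,\qquad \eps_K=\frac{\log\log K}{\log K},
\]
and $C$ is an absolute constant that may change from line to line.

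\subsection{Illustrative examples}\label{sec:examples}

Suppose that half of the categories have mean $\delta$ and half have mean $-\delta$, with $\delta>0$ fixed. The three policies of \cite{ACG} have regret $(1+o(1))K\log T/\delta$ as $T\to\infty$. A lender who knows the composition of the population can drop a category once its cumulated profit falls below $-\log T/(2\delta)$. She then loses a good category with probability at most $1/T$, and her regret is asymptotically four times smaller.

The difference can be much larger. Let all the means equal $T^{-1/2}$, or let them all equal $-T^{-1/2}$. In both cases $R^*_T=0$. The laws of the $T$ profits of a single category under these two instances are at total variation distance less than $0.7$. Hence any policy that decides on each category from its own observations has regret at least $0.15K\sqrt T$ on one of them. No choice of index or prior avoids this.

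\subsection{State of the art}

The usual notion of instance optimality is that of Lai and Robbins \cite{LR}, in which $K$ is fixed and $T\to\infty$. It is the one used in \cite{ACG}, and Ramdas \cite{Ramdas} has characterized the reward models in which it can be attained. Garivier, M\'enard and Stoltz \cite{GMS} stressed that it does not describe the regret at moderate horizons. Chan and Hu \cite{ChanHu} adjusted it to a growing number of arms in the classical bandit. With a \emph{known} prior, the one-armed bandit is an optimal stopping problem \cite{BJK}, and Lai \cite{Lai} found the asymptotic Bayes regret for smooth priors.

Learning a prior is the subject of meta-learning. In \cite{Kveton,Basu,Simchowitz} the tasks come one after another, so completed tasks are available as training data. The priors learned there are parametric, and the benchmark is \textsc{Thompson Sampling} or a similar heuristic. Concurrent tasks are treated in \cite{Hong,JiangZhu} under Gaussian hierarchical models. As far as we know, no earlier result competes with the optimal strategy when the tasks are concurrent and their means are arbitrary.

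The benchmark $R^*_T$ comes from Robbins' compound decision theory \cite{Robbins}; see \cite{PW} for sharp results on estimation. That symmetric and separable oracles are close in static problems goes back to Hannan and Robbins \cite{HR}; see also \cite{GR,HNW}. Extrapolation by a logarithmic factor is known from the unseen species problem \cite{OSW,VV}, which suggested our approach. We also use Fourier deconvolution \cite{Fan} and priors with matching moments \cite{LNS,CaiLow}.

Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:prelim} collects facts on stopping rules. Section~\ref{sec:algo} presents the strategy and its guarantee, whose consequences are discussed in Section~\ref{sec:opt}. Complete proofs are in the Appendix.

\section{Lower Bound}\label{sec:lower}

Any comparison with $R_T^*$ needs additive terms. Indeed $R^*_T=0$ on the two instances $\pm(x,\dots,x)$. On one of them the first round costs at least $\|\Delta\|_1/2$, and for $x=(KT)^{-1/2}$ one of them has regret at least $0.15\sqrt{KT}$. We therefore allow a multiple of $\|\Delta\|_1$, and any remainder that is polynomially smaller than $K\sqrt T$.

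\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $A,\alpha>0$. For all $K$ large enough, all $T\ge \exp(\sqrt{\log K})$ and every strategy $\pi$, there is an instance $\Delta$ such that
\[
R_T(\pi,\Delta)>(1+c\,\eps_K)\,R^*_T(\Delta)+A\|\Delta\|_1+AK^{1-\alpha}\sqrt T .
\]
\end{theorem}

The proof builds two populations that cannot be told apart before a round of order $\eps_KT$. Exploration is slightly more valuable in one than in the other. We then add bad categories at many different scales, which together act as a fixed fee for exploring. The fee is worth paying in only one of the two populations. A strategy must either risk paying it in vain or start late.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stopping rules}

Under $\Prob_x$, let $Y_1,Y_2,\dots$ be i.i.d.\ $\mathcal N(x,1)$, with partial sums $S_k$. A \emph{rule} $\sigma$ is a bounded, possibly randomized, stopping time of this sequence. The value $0$ is allowed. Put $n_\sigma(x)=\E_x[\sigma]$. We use two standard facts. The Kullback--Leibler divergence between the laws under $\Prob_x$ and $\Prob_y$ of the data stopped at $\sigma$ is $n_\sigma(x)(x-y)^2/2$. The total variation distance between the laws of the first $k$ observations is at most $|x-y|\sqrt k/2$.

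For a finite measure $G$ with a first moment, let
\[
V(G,h)=\sup_{\sigma\le h}\int x\,n_\sigma(x)\,G(dx).
\]
This is convex in $h$, because a rule $\sigma\le h$ is the average of the rules $\sigma\pm\I\{\sigma=h\}$, whose horizons are $h\pm1$. For a set $I$ of categories, the least regret obtained by applying one rule to each of them is
\[
\Rsep_T(\Delta_I)=\inf_{\sigma\le T}\sum_{a\in I}\big(T\Delta_a^+-\Delta_an_\sigma(\Delta_a)\big).
\]
Every summand is nonnegative. The oracle gains little over this by pooling.

\begin{lemma}\label{lem:sym}
Let $B>0$ and $I=\{a:|\Delta_a|\le B\}$. Then
$\Rsep_T(\Delta_I)\le R^*_T(\Delta)+C(1+TB^2)K^{2/3}\sqrt{LT}$.
\end{lemma}

\subsection{Expected sample sizes are almost band-limited}

The probability of an event can change exponentially fast with the mean. An expected sample size cannot.

\begin{lemma}\label{lem:harnack}
For every rule $\sigma\le H$ and all $x,y\in\R$, we have $n_\sigma(y)\le\big(2+H(x-y)^2\big)\,n_\sigma(x)$.
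\end{lemma}

Write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. Fix an even real function $\kappa$ such that $\hat\kappa$ is smooth, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\kappa_\Omega(x)=\Omega\kappa(\Omega x)$.

\begin{lemma}\label{lem:filter}
Let $\Omega^2\ge H>0$.
\begin{enumerate}
\item[(i)] For every rule $\sigma\le H$ and every $x\in\R$, $\ |n_\sigma*\kappa_\Omega(x)-n_\sigma(x)|\le Ce^{-\Omega^2/(8H)}\,n_\sigma(x)$.
\item[(ii)] If $\varphi$ is the density of $\mathcal N(0,1/H)$, then $\|\varphi*\kappa_\Omega-\varphi\|_1\le Ce^{-\Omega^2/(8H)}$.
\end{enumerate}
\end{lemma}

The error in (i) is \emph{relative}. This is what leads to a bound on the ratio of regrets.

\section{The \textsc{EB-4P} Algorithm}\label{sec:algo}

The name stands for empirical Bayes, with the suffix used in \cite{ACG}. If $K$ is below a large absolute constant $K_0$, replace it by $K_0$ in all parameters. Set
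\[
M=\lfloor K^{1/400}\rfloor,\qquad \lambda=2\Big\lfloor\frac{L}{1600\log L}\Big\rfloor,\qquad \Omega_t=\sqrt{Lt/24},\qquad \gamma=M^3K^{47/48}.
\]

We first describe a core procedure for horizons $T\le M$. A small random set $\mathcal P$ of \emph{pilot} categories is chosen at every round. Their empirical means $\bar Y_{a,t}$ give a deconvolution estimate $g_t$ of the measure $\sum_a\delta_{\Delta_a}$:
\[
\phi_t(\xi)=K^{1/3}e^{\xi^2/(2t)}\sum_{a\in\mathcal P}e^{i\xi\bar Y_{a,t}},\qquad
g_t(x)=\frac1{2\pi}\int_{-2\Omega_t}^{2\Omega_t}\phi_t(\xi)e^{-i\xi x}d\xi .
\]
A category with $k$ observations and empirical mean $y$ has likelihood $\ell_{k,y}(x)=\sqrt{k/2\pi}\,e^{-k(x-y)^2/2}$. Its index estimates the profit of the best plan for the next $H_t=\min(2\lambda t,T-t)$ rounds:
\[
u_t(k,y)=\sup_{\sigma\le H_t}\int x\,(n_\sigma*\kappa_{\Omega_t})(x)\,\ell_{k,y}(x)\,g_t(x)\,dx .
\]
Let $J\ge0$ be the least integer with $\lambda2^J>T/2$. For $0\le j<J$, epoch $j$ consists of the rounds in $(2^j,2^{j+1}]$. Epoch $J$ consists of those in $(2^J,T]$.

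\begin{algorithm}[ht]
\caption{Core procedure}\label{alg:core}
\begin{algorithmic}[1]
\STATE Put each category in $\mathcal P$ independently with probability $K^{-1/3}$. Choose all categories in round $1$.
\FOR{$t=1$ \textbf{to} $T-1$}
\STATE If round $t+1$ opens an epoch, make every category outside $\mathcal P$ active.
\STATE Suspend each active category whose state $(k,y)$ has $|y|>2M$ or $u_t(k,y)\le\gamma$.
\STATE Let $A_{t+1}$ consist of the pilots and the categories that are still active.
\ENDFOR
\end{algorithmic}
\end{algorithm}

General horizons and means are reduced to this case by screening. Let $n_0=\lceil T/M\rceil$ and $z=4\sqrt L$, and write $S_{a,k}=Y_{a,1}+\dots+Y_{a,k}$.

\begin{algorithm}[ht]
\caption{\textsc{EB-4P}}\label{alg:main}
\begin{algorithmic}[1]
\STATE In rounds $k=1,\dots,n_0$, choose every category that has not been rejected. Reject $a$ for good as soon as $S_{a,k}<-\min(z\sqrt{n_0},\sqrt{2k\log T})$.
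\STATE Accept for good every remaining category with $S_{a,n_0}>z\sqrt{n_0}$. Call the others \emph{undecided}.
\STATE Cut the following rounds into $T'=\lfloor T/n_0\rfloor-1$ blocks of length $n_0$. Run Algorithm~\ref{alg:core} on the undecided categories with horizon $T'$. A block counts as one round, and its total profit divided by $\sqrt{n_0}$ counts as one observation. Drop the undecided categories in any leftover rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
The strategy $\pi=\textsc{EB-4P}$ has the following properties.
\begin{enumerate}
\item[(i)] For all $K\ge3$, $T\ge1$ and $\Delta\in\R^K$,
\[
R_T(\pi,\Delta)\le(1+C\eps_K)\,R^*_T(\Delta)+3\|\Delta\|_1+CK^{0.999}\sqrt T .
\]
\item[(ii)] For fixed $K$ and $\Delta$, $\ \limsup_{T\to\infty}R_T(\pi,\Delta)/\log T\le\sum_{a:\Delta_a<0}2/|\Delta_a|$.
\end{enumerate}
\end{theorem}

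Most of the work is in the following statement.

\begin{proposition}\label{prop:core}
Let $K\ge K_0$ and $T\le M$. On any instance with at most $K$ categories and $\max_a|\Delta_a|\le M$, the regret of Algorithm~\ref{alg:core} is at most $(1+C\eps_K)\Rsep_T(\Delta)+2\|\Delta\|_1+K/M$.
\end{proposition}

\subsection{Sketch of proof}

After $t$ rounds, the pilots reveal the Fourier transform of the population up to frequency about $\sqrt{Lt}$. By Lemma~\ref{lem:filter}, this is enough to evaluate every rule of length at most $2\lambda t$, provided that gains and losses may be distorted by a factor $1\pm1/L$. Such a distortion changes every regret by a factor $1\pm1/L$ at most.

A category is chosen only if some plan starting with that choice is profitable in the distorted problem. In a one-armed bandit such a choice is optimal, whatever the remaining horizon. All the loss therefore comes from suspensions.

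A suspension in epoch $j<J$ wastes at most $2^j$ rounds. It occurs only in states where an oracle with horizon $\lambda2^j$ would also give up most of the available profit. Its cost is thus $O(1/\lambda)$ times the increase of the optimal regret between the horizons $\lambda2^{j-1}$ and $\lambda2^j$. These increases telescope, so no factor $\log T$ is lost.

\subsection{Extension to exponential families}\label{sec:expo}

Let the rewards now come from a one-dimensional canonical exponential family, such as the Bernoulli or Poisson family. Assume that the parameters lie in a compact interval $\Theta_0$ inside the open natural parameter space. Assume also that the categories share one threshold, which is the mean at an interior point of $\Theta_0$. Define $R_T^*$ as before, within this model.

\begin{theorem}\label{thm:expo}
There are $C,c>0$, depending only on the family, on $\Theta_0$ and on the threshold, with the following property. Whenever $N=\min(K,T)\ge3$, some strategy $\pi$ satisfies, on every instance,
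\[
R_T(\pi,\Delta)\le(1+C\eps_N)\,R^*_T(\Delta)+CN^{-c}K\sqrt T .
\]
\end{theorem}

\section{Instance Optimality}\label{sec:opt}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the best possible ratio is $1+\Theta(\eps_K)$. They have three further consequences.

\emph{Comparison with index policies.} The policies of \cite{ACG} are symmetric for any common prior or confidence level. Theorem~\ref{thm:upper}(i) therefore holds with $R^*_T$ replaced by the regret of the best of them, tuned with knowledge of $\Delta$. Nothing is lost in the limit $T\to\infty$, since part (ii) matches the lower bound of \cite{ACG}.

\emph{Bayes optimality without the prior.} Under an exchangeable prior, the Bayes regret of any strategy is at least $\E[R^*_T(\Delta)]$. So \textsc{EB-4P} is within the stated factor and remainder of the Bayes-optimal regret, for all such priors with a first moment at once.

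\emph{Worst-case excess regret.} Dropping a category when its cumulated profit falls below $-\sqrt T$ shows that $R^*_T\le\|\Delta\|_1+CK\sqrt T$. Hence \textsc{EB-4P} has $R_T-R_T^*\le C\eps_KK\sqrt T+C\|\Delta\|_1$ on every instance. By Section~\ref{sec:examples}, any policy that treats the categories separately has a worst-case excess of at least $0.15K\sqrt T$.

\section{Conclusion}

A lender with many categories can learn how to explore while she is exploring, at a relative cost of order $\log\log K/\log K$. The constants in our proofs are large, and we make no claim about performance at practical values of $K$. The exponent $0.999$ has not been optimized. It cannot go below $1/2$, and we do not know whether exponents close to $1/2$ are compatible with the optimal ratio. Our lower bound is proved for Gaussian rewards only, and random numbers of clients are not covered.

\appendix
\section{Appendix}

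\subsection{Proof of Lemma~\ref{lem:sym}}

Fix a strategy and permute the instance uniformly at random. Condition on the positions and profits of the categories outside $I$. These then act as external randomization, and their own regret is nonnegative. We may thus assume that there are $K'\le K$ categories, all with means in $[-B,B]$. Let $G$ be the empirical distribution of the means. We must show that the expected total profit exceeds $K'V(G,T)$ by at most the stated remainder.

Let $m=\lceil K^{1/3}\rceil$ and $\delta=B/m$. Round the permuted means to the grid $\delta\mathbb Z\cap[-B,B]$, obtaining $\Delta'$ with empirical distribution $G'$. Let $P$ be the joint law of $\Delta'$ and of the $K'T$ profits. Under a second law $Q$, let the $\Delta'_a$ be i.i.d.\ from $G'$, and let the profits have means $\Delta'_a$.

Under $Q$, the empirical distribution of $\Delta'$ equals $G'$ with probability at least $(K+1)^{-(2m+1)}$ \cite[Theorem 11.1.4]{CT}. Given this event, $\Delta'$ has the same law as under $P$. The chain rule and convexity give
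\[
\KL(P,Q)\le(2m+1)\log(K+1)+KT\delta^2/2\le CK^{1/3}(L+TB^2).
\]

Let $\Sigma=\sum_a\Delta'_aN_a(T)$ and $\beta>0$. Under $Q$, define the Snell envelopes
\[
U_{a,k}=\operatorname*{ess\,sup}_{k\le\sigma\le T}\E_Q[e^{\beta\Delta'_a\sigma}\mid Y_{a,1},\dots,Y_{a,k}].
\]
Each is a positive supermartingale in $k$. Given the history of the strategy, the categories remain independent. So $\prod_aU_{a,N_a(t)}$ is a supermartingale in $t$, and at $t=T$ it dominates the conditional expectation of $e^{\beta\Sigma}$. By Hoeffding's lemma,
\[
\log\E_Q[e^{\beta\Sigma}]\le K'\log U_{1,0}\le K'\beta V(G',T)+K\beta^2T^2B^2/2 .
\]
Now use $\beta\E_P[\Sigma]\le\KL(P,Q)+\log\E_Q[e^{\beta\Sigma}]$ and optimize over $\beta$:
\[
\E_P[\Sigma]\le K'V(G',T)+TB\sqrt{2K\,\KL(P,Q)}.
\]
The true expected profit is within $KT\delta$ of $\E_P[\Sigma]$. By the total variation bound, $V(G',T)\le V(G,T)+T\delta+BT^{3/2}\delta$. All the error terms are at most $C(1+TB^2)K^{2/3}\sqrt{LT}$. \qed

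\subsection{Proofs of Lemmas~\ref{lem:harnack} and~\ref{lem:filter}}

For any probabilities $P,Q$ and any bounded $f$,
\begin{equation}\label{eq:var}
\KL(P,Q)\ge\E_P[f]-\E_Q[e^f]+1 .
\end{equation}
As in \cite{GMS}, we compare the laws of the stopped data under $\Prob_x$ and $\Prob_y$. Taking $f=-(\log2)\I\{\sigma>k\}$ gives
\[
\Prob_y(\sigma>k)\le2\Prob_x(\sigma>k)+(x-y)^2n_\sigma(x).
\]
Summing over $0\le k<\lfloor H\rfloor$ proves Lemma~\ref{lem:harnack}.

Next, $n_\sigma(x)=\sum_{k\ge0}\E_0[\I\{\sigma>k\}e^{xS_k-kx^2/2}]$. So both $f=n_\sigma$ and $f=\varphi$ are entire functions, bounded on $\R$, with
\[
|f(x+iv)|\le e^{Hv^2/2}f(x)\qquad(x,v\in\R).
\]
Write $\kappa_2-\kappa_1=2\operatorname{Re}\psi$, where
\[
\psi(u)=\frac1{2\pi}\int_{1/2}^2\big(\hat\kappa(\xi/2)-\hat\kappa(\xi)\big)e^{i\xi u}d\xi .
\]
Integration by parts gives $|\psi(u+iv)|\le Ce^{-v/2}(1+|u|)^{-4}$ for $v\ge0$. In the integral $\int f(x-u/W)\psi(u)\,du$, shift the contour to height $v=W^2/(2H)$. This yields
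\[
|f*(\kappa_{2W}-\kappa_W)(x)|\le Ce^{-W^2/(8H)}\int\frac{f(x-u/W)}{(1+|u|)^4}\,du .
\]
For $f=n_\sigma$ and $W^2\ge H$, the last integral is at most $Cn_\sigma(x)$ by Lemma~\ref{lem:harnack}. For $f=\varphi$, its integral over $x$ is at most $C$. Since $f*\kappa_W\to f$ pointwise as $W\to\infty$, summing over $W=\Omega,2\Omega,4\Omega,\dots$ proves Lemma~\ref{lem:filter}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All limits are as $K\to\infty$, uniformly in $T\ge e^{\sqrt L}$. The notation introduced in this proof is local to it.

\paragraph{Step 1: two populations that look alike.}
Let $d=\lfloor(\log L)/24\rfloor$, $D=5\sqrt d$ and $\omega=\sqrt d/90$. Take the nodes $x_i=D(1+i/d)$ for $1\le i\le d$. Let $l_i$ be the value at $-D$ of the $i$-th Lagrange basis polynomial. Then $\sum_il_i=1$, and
\[
s:=\sum_i|l_i|\le\sum_i\frac{(3d)^{d-1}}{(i-1)!\,(d-i)!}\le(6e)^d\le17^d\le L^{1/8}.
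\]
Put $\Lambda=\delta_{-D}-\sum_il_i\delta_{x_i}$. The interpolation error formula gives
\[
\Big|\int f\,d\Lambda\Big|\le\frac{(3D)^d}{d!}\sup_{[-D,2D]}|f^{(d)}| .
\]
Let $h=\Lambda*\kappa_\omega$. Integration by parts gives $|\kappa^{(d)}(u)|\le Cd^4(1+|u|)^{-4}$. Also $(3D\omega)^d/d!\le(e/6)^d\le2^{-d}$. Hence $\int(1+x^2)|h(x)|\,dx\le d^C2^{-d}=o(1)$. Define the positive measures
\[
\tilde Q_+=\delta_{-D}+\sum_il_i^-\delta_{x_i}+h^-(x)\,dx,\qquad
\tilde Q_-=\sum_il_i^+\delta_{x_i}+h^+(x)\,dx .
\]
Their difference is $\Lambda-\Lambda*\kappa_\omega$, whose Fourier transform vanishes near $0$. So they have the same mass, which is at least $1$, and the same first moment $m_1\asymp Ds$.

Let $Q_\pm$ be the image of $\tilde Q_\pm$ under $x\mapsto x/\sqrt T$, and let $v_\pm=V(Q_\pm,T)$. Never stopping earns $m_1\sqrt T$ under both measures, and
\[
v_-\le\sqrt T\int x^+d\tilde Q_-=\sqrt T\,(m_1+o(1)).
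\]
Under $Q_+$, consider the rule that stops at $\lfloor T/2\rfloor$ if the cumulated profit is then negative, and at $T$ otherwise. It shows that
\[
v_+\ge\sqrt T\Big(m_1+\tfrac12\big(\tfrac D2-2Ds\,e^{-D^2/6}-o(1)\big)\Big)\ge v_-+D\sqrt T/5 .
\]
Write $v_\pm=v(1\pm\theta)$. We have shown that
\begin{equation}\label{eq:sizes}
v\asymp Ds\sqrt T,\qquad\theta\ge L^{-1/8}/C,\qquad\int|x|\,dQ_\pm\le\frac{Cv}T,\qquad\int x^2dQ_\pm\le\frac{CDv}{T^{3/2}} .
\end{equation}
Let $t_0=\lfloor T\omega^2/(32L)\rfloor$, so that $t_0/T\asymp\eps_K$. By Lemma~\ref{lem:filter}(ii) with $H=t_0/T$,
\begin{equation}\label{eq:tv}
\|(Q_+-Q_-)*\mathcal N(0,1/t_0)\|_1\le C(s+1)K^{-4}\le K^{-2}.
\end{equation}

\paragraph{Step 2: a fixed fee for exploring.}
Let $J=\lceil L^{1/4}\rceil$ and $\Gamma=J^8\ge L^2$. Let $b_0=\lfloor T\Gamma^{-2J-2}\rfloor$, which is at least $\Gamma$ for large $K$. Put
\[
b_j=b_0\Gamma^{2j},\qquad\beta_j=(\Gamma b_{j-1})^{-1/2},\qquad u_j=v\Big(1-\frac{1+\log J}J\Big)^{J-j},
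\]
and $b=b_J\le T/\Gamma^2$. Note that $\beta_j^2b_{j-1}=1/\Gamma$, $\ \beta_j^2b_j=\Gamma$, $\ T\beta_1^2\le2\Gamma^{2J+1}$ and $u_0\le v/J$. Define
\[
G_0=\sum_{j=1}^J\frac{u_j\beta_j}{2J}\,\delta_{-\beta_j},\qquad
\mathcal C(\sigma)=\sum_{j=1}^J\frac{u_j}J\cdot\frac{\beta_j^2}2\,\E_{-\beta_j}[\sigma\wedge b],\qquad
p(\sigma)=\Prob_0(\sigma>b).
\]
Thus $\mathcal C(\sigma)$ is the loss that $\sigma$ incurs on $G_0$ in its first $b$ observations.

\begin{lemma}\label{lem:fee}
Every rule satisfies $\mathcal C(\sigma)\ge v\,(p(\sigma)-3/J)$. Some rule $\sigma^\circ$ satisfies $p(\sigma^\circ)\ge1/4$ and $\mathcal C(\sigma^\circ)\le v\,(p(\sigma^\circ)+1/J)$.
\end{lemma}

\begin{proof}
Let $p_j=\Prob_0(\sigma>b_j)$ and $I_j=\frac12\beta_j^2\E_{-\beta_j}[\sigma\wedge b_j]$. Apply \eqref{eq:var} to the laws under $\Prob_{-\beta_j}$ and $\Prob_0$ of the data stopped at $\sigma\wedge b_j$. Take $f=\log J$ on $\{b_{j-1}<\sigma\le b_j\}$, $f=-\log J$ on $\{\sigma>b_j\}$, and $f=0$ elsewhere. We have $\Prob_{-\beta_j}(\sigma>b_{j-1})\ge p_{j-1}-\Gamma^{-1/2}$. By Markov's inequality, $\Prob_{-\beta_j}(\sigma>b_j)\le2I_j/\Gamma$. Therefore
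\[
I_j\ge\big(p_{j-1}-\Gamma^{-1/2}-4I_j/\Gamma\big)\log J+p_{j-1}-J(p_{j-1}-p_j)-1/J .
\]
It follows that
\[
I_j\ge p_{j-1}(1+\log J)-J(p_{j-1}-p_j)-2/J,
\]
this being trivial when $I_j>1+\log J$. Multiplying by $u_j/J$ gives $u_jI_j/J\ge u_jp_j-u_{j-1}p_{j-1}-2v/J^2$. Summing over $j$ proves the first claim.

The rule $\sigma^\circ$ takes $b_0$ observations and then runs $J$ of Wald's one-sided tests. In stage $j$, which covers the observations in $(b_{j-1},b_j]$, it stops once the log-likelihood ratio of $-\beta_j$ against $0$, computed from that stage alone, exceeds $\log J$. Under $\Prob_0$ this has probability at most $1/J$. A randomized stop at the end of the stage makes the probability exactly $1/J$. If it passes all stages, the rule stops at $b+1$. So $p_j=(1-1/J)^j\ge1/4$.

Under $\Prob_{-\beta_j}$, stage $j$ is reached with probability at most $p_{j-1}+\Gamma^{-1/2}$. By Wald's identity, $\beta_j^2/2$ times its expected duration is at most $\log J$ plus the expected overshoot. The overshoot is at most the largest of $b_j$ absolute increments. By a fourth moment bound, its mean is at most $(Cb_j\beta_j^4)^{1/4}\le C/J^2$. The stage is passed with probability at most $e^{-\Gamma/10}$. Hence
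\[
\tfrac12\beta_j^2\,\E_{-\beta_j}[\sigma^\circ\wedge b]\le\Gamma^{-1}+(p_{j-1}+\Gamma^{-1/2})(\log J+C/J^2)+\Gamma^{2J}e^{-\Gamma/10}\le p_{j-1}\log J+1/J .
\]
Finally $(u_j/J)\,p_{j-1}\log J=u_jp_j-u_{j-1}p_{j-1}$, and the sum telescopes.
\end{proof}

\paragraph{Step 3: combining the two parts.}
Let $G_\pm=G_0+Q_\pm$, and let $\Phi_\pm(\sigma)=\int x\,n_\sigma\,dG_\pm$ be the profit of a rule $\sigma\le T$.

In the contribution of $Q_\pm$, we may ignore the profit from the first $b$ observations, and we may let these observations have mean $0$. By \eqref{eq:sizes}, the error is at most
\[
b\int|x|\,dQ_\pm+T\sqrt b\int x^2dQ_\pm\le CDv/\Gamma=o(v/L).
\]
Given the first $b$ observations and the randomization, $(\sigma-b)^+$ is again a rule.

Suppose that $\sigma'\le\sigma\le\sigma'+T-t_0$, for a rule $\sigma'$ defined on the same data and randomization. On $\{\sigma'\le b<\sigma\}$ the rule $\sigma-b$ has horizon $T-t_0$. By convexity, $V(Q_\pm,T-t_0)\le(1-t_0/T)v_\pm$. Hence
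\begin{equation}\label{eq:up}
\Phi_\pm(\sigma)\le p(\sigma)v_\pm-\mathcal C(\sigma)-\big(p(\sigma)-p(\sigma')\big)\frac{t_0}Tv_\pm+o(v/L).
\end{equation}

In the other direction, take any rule $\sigma$ and follow it up to time $b$. If $\sigma>b$ and $S_b\ge-b\beta_J/2$, continue with an optimal rule for $Q_\pm$ and horizon $T-b$. Otherwise stop. The test on $S_b$ fails under $\Prob_0$ with probability at most $e^{-\Gamma/8}$, and succeeds under each $\Prob_{-\beta_j}$ with probability at most $e^{-\Gamma/8}$. The extra loss on $G_0$ is thus at most $vT\beta_1^2e^{-\Gamma/8}=o(v/L)$. Since $V(Q_\pm,T-b)\ge v_\pm-Cvb/T$, we obtain
\begin{equation}\label{eq:down}
V(G_\pm,T)\ge p(\sigma)v_\pm-\mathcal C(\sigma)-o(v/L)\qquad\text{for every rule }\sigma .
\end{equation}

\paragraph{Step 4: conclusion.}
Suppose that some strategy violates the theorem. Relabelling the categories at random preserves this, so we may take the strategy symmetric. The measures $G_\pm$ have a common mass $Z$, with $1\le Z\le Cs+v\beta_1=K^{o(1)}$. Draw the means i.i.d.\ from $G_\pm/Z$.

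Regard the profits of the other categories as external randomization. Then $\sigma_\pm=N_1(T)$ and $\sigma'_\pm=N_1(t_0)$ are rules for category $1$, to which \eqref{eq:up} applies. The Bayes regret of the strategy is $(K/Z)\big(T\int x^+dG_\pm-\Phi_\pm(\sigma_\pm)\big)$. Applying an optimal rule to each category shows that $\E[R^*_T]\le(K/Z)\big(T\int x^+dG_\pm-V(G_\pm,T)\big)$. Our assumption therefore gives
\begin{equation}\label{eq:near}
V(G_\pm,T)-\Phi_\pm(\sigma_\pm)\le c\,\eps_KT\!\int\! x^+dG_\pm+A\!\int\!|x|\,dG_\pm+AZK^{-\alpha}\sqrt T\le Cc\,\eps_Kv+o(v/L).
\end{equation}
Here we used \eqref{eq:sizes} and $\int|x|\,dG_0\le v/\Gamma^2$. The right side is $o(v/J)$. Note also that $J\theta\to\infty$.

Under $G_-$, the optimal value is nonnegative, while \eqref{eq:up} and Lemma~\ref{lem:fee} give $\Phi_-(\sigma_-)\le v(-\theta p(\sigma_-)+4/J)$. So $p(\sigma'_-)\le p(\sigma_-)=o(1)$. The variable $N_1(t_0)$ depends on only the first $t_0$ profits of each other category. By sufficiency of their mean and \eqref{eq:tv}, $p(\sigma'_+)\le p(\sigma'_-)+1/K=o(1)$.

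Under $G_+$, inequality \eqref{eq:down} applied to $\sigma^\circ$ gives $V(G_+,T)\ge v(\theta/4-2/J)$. On the other hand $\Phi_+(\sigma_+)\le v(\theta p(\sigma_+)+4/J)$. So $p(\sigma_+)\ge1/4-o(1)$.

Finally, subtract \eqref{eq:up} from \eqref{eq:down}, both taken at $\sigma_+$:
\[
V(G_+,T)-\Phi_+(\sigma_+)\ge\big(\tfrac14-o(1)\big)\frac{t_0}T\,v-o(v/L)\ge\eps_Kv/C .
\]
This contradicts \eqref{eq:near} when $c$ is a small enough absolute constant. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

Let $K'\le K$ be the number of categories, and let $\eta=1/L$. For a rule $\sigma\le H_t$, write $q=n_\sigma*\kappa_{\Omega_t}$. By Lemma~\ref{lem:filter}(i),
\begin{equation}\label{eq:rel}
|q-n_\sigma|\le Ce^{-L/(384\lambda)}n_\sigma\le\eta\,n_\sigma .
\end{equation}

\paragraph{Step 1: the index is accurate.}
Let $\phi(\xi)=\sum_ae^{i\xi\Delta_a}$. The estimate $\phi_t(\xi)$ is unbiased for $\phi(\xi)$. For $|\xi|\le2\Omega_t$, its variance is at most $K^{4/3}e^{\xi^2/t}\le K^{3/2}$. By Markov's inequality, the event
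\[
\mathcal E=\Big\{\int_{-2\Omega_t}^{2\Omega_t}|\phi_t-\phi|\,d\xi\le K^{7/8}\text{ for all }t\le T\Big\}
\]
fails with probability at most $M^2K^{-1/8}$. A category has regret at most $M^2$. So the pilots and the failure of $\mathcal E$ together cost at most $M^2K^{2/3}+M^4K^{7/8}$.

Let $1\le k\le t$, $|y|\le2M$ and $F(x)=x\,q(x)\,\ell_{k,y}(x)$. We have $|q(x+iv)|\le CMe^{\Omega_t|v|}$ and $|\ell_{k,y}(x+iv)|=e^{kv^2/2}\ell_{k,y}(x)$. Hence $|\hat F|\le CM^2$. Shifting the contour by $\Omega_t/t$ also gives
\[
|\hat F(\xi)|\le CM^2\exp\Big(-\frac{(|\xi|-2\Omega_t)\Omega_t}t-\frac{\Omega_t^2}{2t}\Big),\qquad\text{so}\qquad
\int_{|\xi|>2\Omega_t}|\hat F|\le CM^{5/2}K^{-1/48}.
\]
Now $\sum_aF(\Delta_a)=\frac1{2\pi}\int\hat F\phi$ and $\int Fg_t=\frac1{2\pi}\int_{|\xi|\le2\Omega_t}\hat F\phi_t$. On $\mathcal E$ we thus have, for all such $t,k,y,\sigma$ at once,
\begin{equation}\label{eq:acc}
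\Big|\int Fg_t-\sum_aF(\Delta_a)\Big|\le CM^2K^{7/8}+CM^{5/2}K^{47/48}\le\gamma .
\end{equation}

\paragraph{Step 2: reduction to one category.}
Condition on $\mathcal P$ and on the profits of the pilots, and assume $\mathcal E$. Every other category is now handled by the same deterministic one-armed policy. Regrets are nonnegative, so their total is at most $K'$ times the Bayes regret of this policy under the prior $G=K'^{-1}\sum_a\delta_{\Delta_a}$. From now on expectations refer to this Bayesian problem. Let $X\sim G$ be the mean, $N(t)$ the number of pulls up to round $t$, and $\Pi_t$ the posterior.

Replace the payoff $x$ by $w(x)=x+\eta|x|$, and define the weighted regret
\[
\rho=\E\big[w(X)^+(T-N(T))+w(X)^-N(T)\big].
\]
For every policy, the weighted regret lies between $1-\eta$ and $1+\eta$ times the true Bayes regret. For a distribution $\Pi$, put
\[
m(\Pi)=\int w^+d\Pi,\qquad W(\Pi,h)=\sup_{\sigma\le h}\int w\,n_\sigma\,d\Pi,\qquad r(\Pi,h)=h\,m(\Pi)-W(\Pi,h).
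\]
Then $K'r(G,T)\le(1+\eta)\Rsep_T(\Delta)$. Also $0\le W(\Pi,h)-W(\Pi,h-1)\le m(\Pi)$, so $r$ is nonnegative and nondecreasing in $h$.

Let $\Pi'$ be the posterior after one more observation. The Bellman equation is
\[
W(\Pi,h)=\max\Big\{0,\int w\,d\Pi+\E[W(\Pi',h-1)]\Big\}.
\]
Since $\E[m(\Pi')]=m(\Pi)$, it implies
\begin{equation}\label{eq:sub}
r(\Pi,h)\le\int w^-d\Pi+\E[r(\Pi',h-1)]\le\int w^-d\Pi+\E[r(\Pi',h)].
\end{equation}

Define the \emph{gap} of round $t+1$ as $W(\Pi_t,T-t)$ minus the conditional expectation of the payoff of that round plus $W(\Pi_{t+1},T-t-1)$. Gaps are nonnegative. By telescoping, $\rho$ equals $r(G,T)$ plus the expected sum of the gaps. Likewise, the expected weighted regret incurred after round $t$ is at least $\E[r(\Pi_t,T-t)]$.

\paragraph{Step 3: pulls.}
The gap of round $1$ is at most $\int w^-dG\le\int|x|\,dG$. Any later pull has $u_t(k,y)>\gamma$. By \eqref{eq:acc}, some rule $\sigma\le T-t$ then satisfies $\int xq\,d\Pi_t>0$. By \eqref{eq:rel}, $xq\le w\,n_\sigma$, so $W(\Pi_t,T-t)>0$. The Bellman equation shows that the gap of this pull is zero.

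\paragraph{Step 4: suspensions.}
Let $f_k(y)=\sum_a\ell_{k,y}(\Delta_a)$, so that $f_k/K'$ is the density of the mean $\bar Y_k$ of the first $k$ profits. Put $\zeta(k,y)=2\gamma/f_k(y)$ if $|y|\le2M$, and $\zeta(k,y)=M^2$ otherwise. Then
\begin{equation}\label{eq:zeta}
K'\,\E\sum_{k=1}^T\zeta(k,\bar Y_k)\le M\big(8M\gamma+2KM^2e^{-M^2/2}\big)\le9M^2\gamma .
\end{equation}

Consider a suspension decided after round $t$ in state $(k,y)$. Write $\Pi=\Pi_t$ and $\zeta=\zeta(k,y)$. For a rule $\sigma\le H\le H_t$, let $P_\pm=\int x^\pm n_\sigma\,d\Pi$. By \eqref{eq:rel} and \eqref{eq:acc}, or trivially if $|y|>2M$,
\[
(1-\eta)P_+-(1+\eta)P_-\le\zeta .
\]
Multiply by $\frac{1-\eta}{1+\eta}$ and add $\frac{4\eta}{1+\eta}P_+$. The left side becomes $\int w\,n_\sigma\,d\Pi$. As $P_+\le Hm(\Pi)$, we get
\begin{equation}\label{eq:susp}
W(\Pi,H)\le4\eta H\,m(\Pi)+\zeta\qquad\text{for all }H\le H_t .
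\end{equation}

In epoch $J$ we have $H_t=T-t$. The gaps of the suspension add up to $W(\Pi,T-t)\le4\eta(T-t)m(\Pi)+\zeta$. Here $(T-t)m(\Pi)$ is the conditional weighted regret of the remaining rounds. Apart from $\zeta$, this epoch therefore contributes at most $4\eta\rho$.

In epoch $j<J$, the gaps of the suspension add up to at most $2^jm(\Pi)$. Let $h_j=\lambda2^j$. Both $h_j$ and $t$ are at most $T/2$, so $h_j\le H_t$. By \eqref{eq:susp},
\[
r(\Pi,h_j)-r(\Pi,h_{j-1})\ge h_jm(\Pi)/2-W(\Pi,h_j)\ge h_jm(\Pi)/4-\zeta .
\]
Let $\Pi^j$ be the posterior at the end of epoch $j$. It equals $\Pi$ if a suspension occurred in that epoch. Apart from one term $\zeta$ per epoch, the epochs $j<J$ thus contribute at most $4/\lambda$ times
\[
\sum_{j=0}^{J-1}\E\big[r(\Pi^j,h_j)-r(\Pi^j,h_{j-1})\big]
\le\E[r(\Pi^{J-1},h_{J-1})]+\sum_{j=1}^{J-1}\E\big[r(\Pi^{j-1},h_{j-1})-r(\Pi^j,h_{j-1})\big].
\]
Apply \eqref{eq:sub} at each pull of epoch $j$. It shows that the $j$-th term of the last sum is at most the expected weighted regret incurred in epoch $j$. Since $h_{J-1}\le T-2^J$, the first term is at most the expected weighted regret incurred after round $2^J$. So the right side is at most $\rho$.

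\paragraph{Step 5: conclusion.}
There are at most $M$ epochs. Steps 2 to 4 and \eqref{eq:zeta} give
\[
K'\rho\le(1+\eta)\Rsep_T(\Delta)+\|\Delta\|_1+(4/\lambda+4\eta)K'\rho+9M^3\gamma .
\]
Solve for $K'\rho$, divide by $1-\eta$, and add the cost found in Step 1. Since $4/\lambda+4\eta\le C\eps_K$ and $M^6K^{47/48}=o(K/M)$, the proposition follows for $K\ge K_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The argument only uses that there are at most $K$ categories. By enlarging $C$, we may therefore assume $K\ge K_0$. Let $B=2z/\sqrt{n_0}$, $I=\{a:|\Delta_a|\le B\}$ and $x_a=|\Delta_a|\sqrt{n_0}$. Note that $n_0-1\le T/M\le n_0$.

\paragraph{(i) Screening.}
Let $\Xi_a=\max_{k\le n_0}|S_{a,k}-k\Delta_a|$, so that $\E[\Xi_a]\le2\sqrt{n_0}$. If $\Delta_a<0$ and $a$ is chosen $\sigma$ times during screening, then $S_{a,\sigma-1}\ge-z\sqrt{n_0}$. Hence $|\Delta_a|(\sigma-1)\le z\sqrt{n_0}+\Xi_a$.

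If $\Delta_a>0$, rejections caused by the boundary $-\sqrt{2k\log T}$ cost at most
\begin{equation}\label{eq:false}
T\Delta_a\sum_{k=1}^{n_0}T^{-1}e^{-k\Delta_a^2/2}\le\min(n_0\Delta_a,2/\Delta_a).
\end{equation}
In both cases the cost is at most $|\Delta_a|$ if $n_0=1$, and at most $|\Delta_a|+Cz\sqrt{T/M}$ in general.

\paragraph{Misclassification.}
Call $a$ \emph{misclassified} in any of three cases: $\Delta_a>0$ and $S_{a,k}$ falls below $-z\sqrt{n_0}$ during screening; $\Delta_a<0$ and $a$ is accepted for good; or $a\notin I$ and $a$ is undecided. By the exponential maximal inequality, the respective probabilities are at most
\[
\min(e^{-z^2/2},e^{-2zx_a}),\qquad e^{-(z+x_a)^2/2},\qquad e^{-(x_a-z)^2/2}\quad(\text{with }x_a>2z).
\]
Each is at most $\min(e^{-z^2/2},e^{-x_a})\le K^{-4}e^{-x_a/2}$. To a misclassified $a$ we charge its own regret, which is at most $T|\Delta_a|$, and that of all the categories in $I$, which is at most $KTB$. The expected total charge is at most $CK^{-2}zT/\sqrt{n_0}\le C\sqrt T$.

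\paragraph{Undecided categories.}
Condition on the screening phase, and suppose that no category is misclassified. The set $U$ of undecided categories is then contained in $I$. Its normalized block profits have unit variance and means $\sqrt{n_0}\Delta_a\in[-2z,2z]\subset[-M,M]$. Since $T'\le M$, Proposition~\ref{prop:core} bounds the regret over the blocks by
\[
(1+C\eps_K)\sqrt{n_0}\,\Rsep_{T'}(\sqrt{n_0}\Delta_U)+2n_0\|\Delta_U\|_1+\sqrt{n_0}\,K/M .
\]
Let $\sigma\le T$ be any rule. By sufficiency, $\min(\lceil\sigma/n_0\rceil,T')$ can be realized as a randomized rule of the block sums. It misses no more rounds than $\sigma$ does, and it makes at most $n_0-1$ more pulls. Thus
\[
\sqrt{n_0}\,\Rsep_{T'}(\sqrt{n_0}\Delta_U)\le\Rsep_T(\Delta_I)+K(n_0-1)B .
\]
Also $n_0\|\Delta_U\|_1\le\|\Delta\|_1+K(n_0-1)B$, and the leftover rounds cost at most $K(n_0-1)B$. As $(n_0-1)B\le2z\sqrt{T/M}$, we arrive at
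\[
R_T(\pi,\Delta)\le(1+C\eps_K)\Rsep_T(\Delta_I)+3\|\Delta\|_1+CK\sqrt{LT/M}.
\]
Finally, apply Lemma~\ref{lem:sym} with $TB^2\le64LM$. Since $\sqrt{L/M}\le CK^{-0.001}$, part (i) follows.

\paragraph{(ii).}
Fix $K$ and $\Delta$, and let $T\to\infty$. Eventually every $a$ with $\Delta_a\ne0$ lies outside $I$, and it is misclassified with probability $o(1/T)$. By \eqref{eq:false}, a profitable category has bounded regret. An unprofitable one is chosen, in expectation, at most
\[
1+o(1)+\sum_{k\ge1}\exp\Big(-\tfrac12\big((|\Delta_a|\sqrt k-\sqrt{2\log T})^+\big)^2\Big)=(2+o(1))\frac{\log T}{\Delta_a^2}
\]
times. \qed

\subsection{Proof of Theorem~\ref{thm:expo}}

Constants, including $K_0$, may now depend on the model. After rescaling, a profit has density $e^{\theta y-F(\theta)}$ with respect to a law with mean $0$ and variance $1$. The regret is always at most $CKT$, so we may assume that $T$ is large.

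Let $K_1=\max(K_0,\lfloor N^\alpha\rfloor)\le T^\alpha$, for a small $\alpha>0$ chosen below. Split the categories into $\lceil K/K_1\rceil$ groups of size at most $K_1$. On each group run Algorithm~\ref{alg:main} with $K_1$ in place of $K$, with three changes. Drop the boundary $\sqrt{2k\log T}$. Take $z=C_1\sqrt{\log K_1}$ with $C_1$ large. Transform the block profits as described below.

Uniformly on $\Theta_0$, a profit $Y$ with mean $\Delta$ satisfies $\log\E[e^{\beta(Y-\Delta)}]\le C\beta^2$ for $|\beta|\le1/C$. Consequently
\[
\Prob\big(\Xi_a>x\sqrt{n_0}\big)\le2e^{-\min(x^2,\,x\sqrt{n_0})/C},\qquad
\Prob\big(\inf_kS_{a,k}<-u\big)\le e^{-u\Delta_a/C}\ \text{ if }\Delta_a>0 .
\]
Both $x_a$ and $z$ are $O(\sqrt{n_0})$. So for $C_1$ large, the screening and misclassification bounds of Section~\ref{app:upper} hold up to constants.

We compare a block with a Gaussian observation by Le Cam's coupling argument. Let $Z$ be the normalized block sum. Under $\theta=0$, the mean central limit theorem \cite{Esseen} gives a coupling with $Z'\sim\mathcal N(0,1)$ such that $\E|Z-Z'|\le C/\sqrt{n_0}$. Let $x=\sqrt{n_0}F'(\theta)\in[-2z,2z]$. The log-likelihood ratios in the two experiments are
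\[
\chi=\theta\sqrt{n_0}Z-n_0F(\theta)\qquad\text{and}\qquad\chi'=xZ'-x^2/2 .
\]
A Taylor expansion gives $\E|\chi-\chi'|\le Cz^3/\sqrt{n_0}$. Since $\E[e^\chi]=\E[e^{\chi'}]=1$, the Cauchy--Schwarz inequality gives
\[
\E|e^\chi-e^{\chi'}|\le2\E\big[e^{\chi'}\min(1,|\chi-\chi'|)\big]\le Ce^{2z^2}z^{3/2}n_0^{-1/4}\le K_1^{-4},
\]
provided $\alpha$ is small enough. Hence the conditional law of $Z'$ given $Z$ turns a block profit into an $\mathcal N(x,1)$ variable, up to total variation $K_1^{-4}$. The conditional law of $Z$ given $Z'$ does the reverse. Neither kernel depends on $\theta$.

Use the first kernel to feed Algorithm~\ref{alg:core}. Use the second to turn any block rule for the family into a Gaussian rule. Each conversion changes the regret of a group by at most $K_1M\cdot K_1^{-4}\cdot K_1TB\le C\sqrt T$. As in Section~\ref{app:upper}, a group $\mathcal G$ then has regret at most
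\[
(1+C\eps_{K_1})\Rsep_T(\Delta_{I\cap\mathcal G})+CK_1+CK_1^{0.999}\sqrt T,
\]
where $\Rsep_T$ is now defined within the exponential family.

Sum over the groups, using $\sum_{\mathcal G}\Rsep_T(\Delta_{I\cap\mathcal G})\le\Rsep_T(\Delta_I)$. The proof of Lemma~\ref{lem:sym} uses the reward distribution only through the bound $C(x-y)^2$ on the divergence between the means $x,y\in[-B,B]$. It therefore applies here, with a remainder of at most $CK^{0.7}\sqrt T$. Since $\eps_{K_1}\le C\eps_N$, the theorem follows. \qed

\end{document}
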